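# Instance-wise proximal thresholds for the symmetric ADMM with a small penalty parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linearized symmetric alternating direction method of multipliers (ADMM), with penalty $\beta$ and dual step sizes $r,s$, is known to converge when its proximal parameter $\tau$ exceeds a constant multiple of $\beta\|A_2^\top A_2\|$. Several such bounds are optimal over the class of all problems. We ask for the bound that belongs to one given problem. Assume that $0<r+s<2$, that the second block has a bounded domain, and that the first block has a full column rank matrix and either a bounded domain or a strongly convex objective. We attach to the problem a subspace, its flat space. It exists for every feasible linear program in this class. For arbitrary convex objectives, it exists for almost every linear perturbation and strictly feasible right-hand side. When it exists and $\beta$ is small, the method converges from every starting point under a bound in which $\|A_2^\top A_2\|$ is replaced by the squared norm $\kappa$ of $A_2$ on the flat space. If the first block is a least-squares term, or is absent and a constraint qualification holds, the result is exact: for small $\beta$ the method converges when $\tau/\beta>(2+r+s)\kappa/4$ and has a cycle of period two when $\tau/\beta<(2+r+s)\kappa/4$. For a class of random linear programs with $n$ variables and a fixed number of equations, the enlarged range gives accuracy $\varepsilon$ in $\mathcal O(\log(n/\varepsilon))$ iterations with any prescribed probability below one. In the previously known range, the asymptotic contraction factor on these problems is at best $1-\mathcal O(1/n)$, barring finite termination.

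**MSC:** 90C25; 90C05; 65K05

**Keywords:** symmetric alternating direction method of multipliers; indefinite proximal regularization; optimal face; global convergence; periodic orbit

## 1 Introduction

Let $\theta_i:\mathcal R^{n_i}\to\mathcal R\cup\{+\infty\}$ $(i=1,2)$ be closed proper convex functions, in which any set constraints are included as indicator functions. Given $A_i\in\mathcal R^{m\times n_i}$ and $b\in\mathcal R^m$, we consider the separable convex program

$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b\}.\tag{1}$$

Many models in statistics, imaging and resource allocation have this form; see [1].

A standard method for (1) is the ADMM [2, 3]. Its symmetric version [4, 5] updates the multiplier after each of the two subproblems. With a proximal term in the second subproblem, it reads

$$\begin{cases}
x_1^{k+1}=\operatorname{argmin}_{x_1}\{\theta_1(x_1)-\langle\lambda^k,A_1x_1\rangle+\frac\beta2\|A_1x_1+A_2x_2^k-b\|^2\},\\
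\lambda^{k+\frac12}=\lambda^k-r\beta(A_1x_1^{k+1}+A_2x_2^k-b),\\
x_2^{k+1}=\operatorname{argmin}_{x_2}\{\theta_2(x_2)-\langle\lambda^{k+\frac12},A_2x_2\rangle+\frac\beta2\|A_1x_1^{k+1}+A_2x_2-b\|^2+\frac12\|x_2-x_2^k\|_G^2\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-s\beta(A_1x_1^{k+1}+A_2x_2^{k+1}-b).
\end{cases}\tag{2}$$

The choice $G=\tau I-\beta A_2^\top A_2$ turns the second subproblem into a proximal step of length $1/\tau$ on $\theta_2$. One therefore wants $\tau$ to be small, even if $G$ becomes indefinite.

Extending work of Gao and Ma [6], Sun, Tian and Sun [7] gave the condition $\tau>c(r,s)\beta\|A_2^\top A_2\|$, with an explicit $c(r,s)\le1$, on the whole step size region of [5]. The optimal constant is known in several cases. It is $3/4$ for $(r,s)=(0,1)$ [8], $(3+r)/4$ for $s=1$ [9], and $(2+r+s)/4$ when the first block is absent [10]. Global curvature of the objective allows a further reduction [11].

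Optimality in [8–10] means that a smaller constant fails on some problem. It does not tell us how small $\tau$ may be on the problem being solved, and that is what decides whether the short steps criticized in [7] are necessary. Local analyses, such as [12–14], describe the final phase of related methods under step size conditions that still involve the full operator norm. Adaptive methods [15, 16] avoid computing this norm by changing the parameters during the run.

In this paper we keep the scheme (2) and its constant parameters, fix the problem, and let $\beta$ be small. Under Assumption 2.1, whose main requirement is that $\operatorname{dom}\theta_2$ be bounded, we prove the following.

1. The relevant quantity is the squared norm $\kappa$ of $A_2$ on the *flat space* of the problem. For a linear program, degenerate or not, this space is parallel to the smallest face containing all solutions. It also exists for strictly complementary semidefinite programs with an inactive trace bound, and for almost all data with arbitrary convex objectives (Section 2).
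2. If the flat space exists and $\tau/\beta>\frac{1-rs}{2-r-s}\kappa$, then for all small $\beta$ the scheme converges from every starting point (Theorem 3.1). How small $\beta$ must be does not depend on that point.
3. If in addition the first block is a least-squares term, or is absent and a constraint qualification holds, then the exact threshold for $\tau/\beta$ at small $\beta$ is $(2+r+s)\kappa/4$ (Theorem 3.3). The restriction on $\beta$ cannot be dropped.
4. On random linear programs with a fixed number of equations, a penalty of order $1/n$ is small enough, and the iteration count is logarithmic in the number $n$ of variables (Theorem 4.1).

For a box-constrained linear program with a unique solution, $\kappa$ involves at most $m$ columns of the matrix, however many there are. The same fact bears on the multi-block question raised at the end of [7]. For small $\beta$ and almost all data, the proximal parameter of a parallel splitting need not grow with the number of blocks (Corollary 3.2).

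Some ingredients have precedents. Agarwal, Negahban and Wainwright [17] analyze gradient methods by charging the failure of a smoothness inequality to a nonsmooth regularizer, and we use the Lagrangian gap in a similar way. Step sizes adapted to the support appear in [18] for iterative thresholding. The function of two consecutive iterates from which we obtain cycles resembles the energies used for symmetric threshold networks [19]. Generic regularity of semialgebraic programs is proved in [20], while our genericity argument uses Mignot's theorem [21]. Lemma 3.1 rearranges the usual energy estimate of [5, 7].

Section 2 introduces the flat space. Section 3 contains the convergence and nonconvergence theorems. Section 4 treats linear programs with many variables, and Section 5 concludes.

## 2 Preliminaries

We write $x=(x_1,x_2)$, $A=(A_1,A_2)$ and $\theta(x)=\theta_1(x_1)+\theta_2(x_2)$. The Euclidean and spectral norms are denoted by $\|\cdot\|$. For any symmetric matrix $R$, we put $\|v\|_R^2=v^\top Rv$. Set

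$$\gamma=r+s,\qquad \nu_0=\frac{2+\gamma}{4},\qquad \nu_1=\frac{(r-s)^2}{4(2-\gamma)}.$$

The following assumption is in force throughout.

**Assumption 2.1** We have $0<\gamma<2$, the matrix $A_1$ has full column rank, and $\operatorname{dom}\theta_2$ is bounded. The function $\theta_1$ has a bounded domain or is strongly convex.

Direct calculation gives

$$\frac\gamma2<\nu_0<1,\qquad \nu_0+\nu_1=\frac{1-rs}{2-\gamma}=r+\frac{(1-r)^2}{2-\gamma}\ge r.\tag{3}$$

A *KKT point* is a pair $(x^*,\lambda^*)$ with $A^\top\lambda^*\in\partial\theta(x^*)$ and $Ax^*=b$. With $\theta^*=\theta(x^*)$, its Lagrangian gap is

$$g(x)=\theta(x)-\theta^*-\langle\lambda^*,Ax-b\rangle\ge0.$$

The accuracy criterion of [22], adopted in [7], is $g(x)$ plus a multiple of $\|Ax-b\|^2$. The next definition singles out the directions in which the first of these terms vanishes to second order.

**Definition 2.1** A subspace $T\subseteq\mathcal R^{n_1+n_2}$ is a *flat space* of (1) if the following conditions hold at some KKT point.

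(F1) For every $\varepsilon>0$ there is $\chi>0$ such that

$$\operatorname{dist}(x-x^*,T)^2\le\varepsilon\|Ax-b\|^2+\chi g(x),\qquad\forall x\in\operatorname{dom}\theta.$$

(F2) For every $v\in T$ there are points $x_t^\pm=x^*\pm tv+o(t)$, $t\downarrow0$, with $A(x_t^++x_t^-)=2b$ and $g(x_t^\pm)=o(t^2)$.

**Lemma 2.1** *Problem (1) has at most one flat space $T$. If $\theta$ is a sum of functions of disjoint groups of variables, then $T$ is the product of its projections on these groups. In particular, $T=T_1\times T_2$ with $T_i\subseteq\mathcal R^{n_i}$.*

*Proof* Let $v\in T$ and take $x_t^\pm$ from (F2). Suppose that $T'$ is a flat space at a KKT point with gap $g'$. The midpoint of $x_t^\pm$ is feasible, so

$$g'(x_t^+)+g'(x_t^-)=\theta(x_t^+)+\theta(x_t^-)-2\theta^*=g(x_t^+)+g(x_t^-)=o(t^2).$$

Apply (F1) for $T'$ to both points, subtract them, and let $t\downarrow0$. This gives $\operatorname{dist}(v,T')\le\sqrt\varepsilon\|Av\|$ for every $\varepsilon>0$. Hence $T\subseteq T'$, and equality follows by symmetry.

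If $\theta$ is separable, then $g$ is a sum of nonnegative functions of the groups, each vanishing at $x^*$. Keep one group of $x_t^+$ and replace the others by those of $x^*$. The new point is $x^*+tv'+o(t)$, where $v'$ is the corresponding projection of $v$, and its gap is $o(t^2)$. As before, (F1) gives $v'\in T$. □

When the flat space exists, we define

$$\kappa=\max\{\|A_2v\|^2\mid v\in T_2,\ \|v\|\le1\}.\tag{4}$$

If $\theta_1$ is strongly convex, then (F2) forces $T_1=\{0\}$.

**Lemma 2.2** *At a KKT point let $F=\{x\mid g(x)=0\}$ and $T=\operatorname{span}(F-x^*)$. Suppose that $x^*\in\operatorname{ri}F$ and that $g(x)\ge\omega\operatorname{dist}(x-x^*,T)^2$ on $\operatorname{dom}\theta$ for some $\omega>0$. Then $T$ is the flat space. Such a KKT point exists whenever $\theta$ is polyhedral and (1) is feasible.*

*Proof* Condition (F1) is immediate, and (F2) holds with $x_t^\pm=x^*\pm tv\in F$.

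If $\theta$ is polyhedral, its domain is bounded by Assumption 2.1. Write (1) as a linear program over the epigraph of $\theta$. By the Goldman–Tucker theorem [23], there is a primal-dual solution at which an inequality has a positive multiplier exactly when it is active. The set $F$ is the projection of the face of the epigraph on which these inequalities are tight. All other inequalities are strict at $(x^*,\theta^*)$, so $x^*\in\operatorname{ri}F$. Hoffman's error bound [24] gives $\operatorname{dist}(x,F)\le Cg(x)$ on $\operatorname{dom}\theta$. Multiplying by the diameter of the domain yields the quadratic bound. □

**Remark 2.1** Suppose that the first block is absent, that is, $A_1=I$ and $\operatorname{dom}\theta_1=\{0\}$.

(a) For $\min\{c^\top y\mid A_2y=b,\ l\le y\le u\}$, let $J$ be the set of indices $i$ such that $l_i<y_i<u_i$ at some solution. Then $T_2$ is the coordinate subspace of $J$, and $\kappa$ is the squared norm of the submatrix with columns in $J$.

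(b) For $\min\{\langle C,X\rangle\mid A_2X=b,\ X\succeq0,\ \operatorname{tr}X\le L\}$, suppose that $\operatorname{tr}X^*<L$ and that $Z=C-A_2^\top\lambda^*$ satisfies $X^*+Z\succ0$. In a suitable basis, $Z=\operatorname{diag}(0,Z_2)$ with $Z_2\succ0$. Then $T_2$ consists of the symmetric matrices supported on the first diagonal block. Indeed, Lemma 2.2 applies because

$$2\|X_{12}\|_F^2+\|X_{22}\|_F^2\le2L\operatorname{tr}X_{22}\le\frac{2L}{\lambda_{\min}(Z_2)}\langle Z,X\rangle.$$

For almost all data, no structure beyond convexity is needed.

**Lemma 2.3** *For almost every $(\bar q,b)\in\mathcal R^{n_1+n_2}\times\operatorname{int}(A\operatorname{dom}\theta)$, the problem $\min\{\theta(x)-\langle\bar q,x\rangle\mid Ax=b\}$ has a flat space $T$, and $T\cap\ker A=\{0\}$.*

*Proof* Define

$$S(q,e)=\{(x,\lambda)\mid q+A^\top\lambda\in\partial\theta(x),\ Ax=e\}.$$

This is the inverse of the maximal monotone operator $(x,\lambda)\mapsto(\partial\theta(x)-A^\top\lambda,Ax)$. It has nonempty values on the open set in the statement, by Assumption 2.1 and Slater's condition. Mignot's theorem states that a maximal monotone operator on a Euclidean space is single-valued and differentiable at almost every interior point of its domain; see [21] and [25, Theorem 12.65]. Take such a point, and absorb $\bar q$ into $\theta$. There is then a linear map $J$ such that every element of $S(q,b+e)$ has the form

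$$(x^*,\lambda^*)+J(q,e)+o(\|q\|+\|e\|).\tag{5}$$

Let $T=\{v\mid J(0,Av)=(v,0)\}$. This is a subspace, and $T\cap\ker A=\{0\}$.

For $v\in T$, choose $(x_t^\pm,\lambda_t^\pm)\in S(0,b\pm tAv)$. By (5), $x_t^\pm=x^*\pm tv+o(t)$ and $\lambda_t^\pm=\lambda^*+o(t)$. The midpoint of $x_t^\pm$ is feasible, and convexity gives

$$g(x_t^\pm)\le\langle\lambda_t^\pm-\lambda^*,Ax_t^\pm-b\rangle=o(t^2).$$

This proves (F2).

Suppose that (F1) fails. Then there are $\varepsilon>0$ and vectors $h_j$ with

$$\operatorname{dist}(h_j,T)^2>\varepsilon\|Ah_j\|^2+j\,g(x^*+h_j).\tag{6}$$

In particular, $g(x^*+h_j)\le\|h_j\|^2/j$, so $\{h_j\}$ is bounded by Assumption 2.1. We may assume that $h_j/\|h_j\|\to v$. Put $t_j=\|h_j\|/\sqrt j$, so that $t_j\to0$, and let $y_j=x^*+h_j/\sqrt j$. By convexity, $g(y_j)\le t_j^2/\sqrt j$.

Let $\hat y_j$ minimize $g(y)+\frac12\|y-y_j\|^2$. Then $q_j=y_j-\hat y_j$ belongs to $\partial g(\hat y_j)$, and $\|q_j\|^2\le2g(y_j)=o(t_j^2)$. Thus

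$$(\hat y_j,\lambda^*)\in S(q_j,A\hat y_j),\qquad \hat y_j=x^*+t_jv+o(t_j).$$

Dividing (5) by $t_j$, we obtain $(v,0)=J(0,Av)$, so $v\in T$. Dividing (6) by $\|h_j\|^2$ now gives $Av=0$. Hence $v=0$, contradicting $\|v\|=1$. □

## 3 Algorithm and convergence results

We allow a general proximal matrix, scaled in proportion to $\beta$.

**Algorithm 3.1**

Step 0. Choose $r,s$ with $0<r+s<2$, a penalty $\beta>0$, a matrix $D\succ0$, and a starting point $(x_2^0,\lambda^0)$. Put $G=\beta(D-A_2^\top A_2)$.

Step 1. For $k=0,1,\dots$, compute $(x^{k+1},\lambda^{k+1})$ by (2).

Both subproblems are strongly convex, so the iterates are well defined. The linearized scheme is the case $D=\alpha I$ with $\alpha=\tau/\beta$.

Fix a KKT point and set

$$h^k=x^k-x^*,\qquad d^k=x_2^{k+1}-x_2^k,\qquad z^k=\lambda^k-\lambda^*-r\beta A_2h_2^k,$$

$$e^k=Ax^{k+1}-b,\qquad f^k=e^k-A_2d^k,\qquad \rho^k=e^k-\tfrac12A_2d^k.$$

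The algorithm does not use $x_1^0$, and we put $h_1^0=0$. The optimality conditions of the subproblems say that $p^{k+1}\in\partial\theta(x^{k+1})$, where

$$p_1^{k+1}=A_1^\top(\lambda^k-\beta f^k),\qquad p_2^{k+1}=A_2^\top\bigl(\lambda^k-(1+r)\beta f^k\bigr)-\beta Dd^k.\tag{7}$$

Consequently,

$$\Delta_k:=\langle p^{k+1}-A^\top\lambda^*,h^{k+1}\rangle\ge g(x^{k+1})\ge0.\tag{8}$$

**Lemma 3.1** *Let $H_k=\|z^k\|^2/(\gamma\beta)+\beta(\|h_2^k\|_D^2-r\|A_2h_2^k\|^2)$. Then*

$$H_k-H_{k+1}=2\Delta_k+\beta\bigl[(2-\gamma)\|\rho^k\|^2+(r-s)\langle\rho^k,A_2d^k\rangle+\|d^k\|_D^2-\nu_0\|A_2d^k\|^2\bigr].\tag{9}$$

*For an orthogonal projector $\Pi$ on $\mathcal R^m$, put $\Pi^\perp=I-\Pi$ and*

$$R=D-A_2^\top\Bigl(r\Pi+\frac\gamma2\Pi^\perp\Bigr)A_2,\qquad E_k=\frac{\|z^k\|^2}{\gamma\beta}+\beta\|h_2^k\|_R^2.$$

*Then $E_k-E_{k+1}=2\Delta_k+\beta Q_k$, where*

$$Q_k=(2-\gamma)\|\rho^k\|^2+(r-s)\langle\Pi\rho^k+\Pi^\perp A_1h_1^{k+1},A_2d^k\rangle+\|d^k\|_D^2-\nu_0\|A_2d^k\|^2.\tag{10}$$

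*Proof* We omit the index $k$ on $d,e,f,\rho$. The multiplier updates give $z^{k+1}=z^k-\gamma\beta e$. Substituting (7) into (8), we find

$$\Delta_k=\langle z^k,e\rangle-\beta\langle f,e\rangle+r\beta\langle A_2h_2^k-f,A_2d\rangle-\beta\langle Dd,h_2^{k+1}\rangle.$$

We use the three identities

$$\begin{aligned}
2\langle z^k,e\rangle&=(\|z^k\|^2-\|z^{k+1}\|^2)/(\gamma\beta)+\gamma\beta\|e\|^2,\\
2\langle A_2h_2^k,A_2d\rangle&=\|A_2h_2^{k+1}\|^2-\|A_2h_2^k\|^2-\|A_2d\|^2,\\
2\langle Dd,h_2^{k+1}\rangle&=\|h_2^{k+1}\|_D^2-\|h_2^k\|_D^2+\|d\|_D^2.
\end{aligned}$$

They yield

$$2\Delta_k=H_k-H_{k+1}+\beta\bigl[\gamma\|e\|^2-2\langle f,e\rangle-2r\langle\rho,A_2d\rangle-\|d\|_D^2\bigr].$$

Inserting $e=\rho+\frac12A_2d$ and $f=\rho-\frac12A_2d$ gives (9).

Since $\rho=A_1h_1^{k+1}+\frac12A_2(h_2^k+h_2^{k+1})$, we also have

$$\langle\Pi^\perp\rho,A_2d\rangle=\langle\Pi^\perp A_1h_1^{k+1},A_2d\rangle+\tfrac12\bigl(\|\Pi^\perp A_2h_2^{k+1}\|^2-\|\Pi^\perp A_2h_2^k\|^2\bigr).$$

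The second assertion follows because $E_k=H_k+\frac{\beta(r-s)}2\|\Pi^\perp A_2h_2^k\|^2$. □

Neither $E_k$ nor $Q_k$ need be nonnegative. We distinguish two cases according to the size of $D$ on the flat space.

### 3.1 Case 1: above the threshold

In this subsection (1) has a flat space $T_1\times T_2$, and $\Pi$ is the orthogonal projector onto $A_1T_1$. We assume that

$$\|v\|_D^2>\nu_0\|A_2v\|^2+\nu_1\|\Pi A_2v\|^2,\qquad\forall v\in T_2\setminus\{0\}.\tag{11}$$

By (3), the matrix $R$ is then positive definite on $T_2$.

For $D=\alpha I$, condition (11) holds whenever $\alpha>\frac{1-rs}{2-\gamma}\kappa$. If $r=s$ or $T_1=\{0\}$, it is equivalent to $\alpha>\nu_0\kappa$.

**Lemma 3.2** *Assume (11), and let $\beta>0$ be arbitrary. If $\sum_k(\|e^k\|^2+\|d^k\|^2)<\infty$, then $(x^k,\lambda^k)$ converges to a KKT point.*

*Proof* The bracket in (9) is absolutely summable, $\Delta_k\ge0$, and $\{x_2^k\}$ is bounded. Hence $H_k$ converges, whichever KKT point is used to define it. It follows that $\{\lambda^k\}$ is bounded. So is $\{x_1^k\}$, since $e^k\to0$ and $A_1$ has full column rank. By (7) and the closedness of $\partial\theta$, every cluster point is a KKT point.

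Let $(x',\lambda')$ and $(x'',\lambda'')$ be cluster points, and put $v=x''-x'$. If $H_k$ is defined with the first one, its limit is zero. Passing to the second gives

$$\frac{\|\lambda''-\lambda'-r\beta A_2v_2\|^2}{\gamma\beta}+\beta\bigl(\|v_2\|_D^2-r\|A_2v_2\|^2\bigr)=0.\tag{12}$$

Both $x'$ and $x''$ solve (1), so (F1) implies $v\in T$. Moreover, $A_2v_2=-A_1v_1\in A_1T_1$. The second term in (12) therefore equals $\beta\|v_2\|_R^2$. We conclude that $v_2=0$, and then that $\lambda''=\lambda'$ and $v_1=0$. □

**Theorem 3.1** *Suppose that Assumption 2.1 holds, that (1) has a flat space, and that (11) is satisfied. There is $\beta_0>0$ such that, for every $\beta\in(0,\beta_0]$ and every starting point, Algorithm 3.1 converges to a KKT point. Moreover, $\bar x^t=\frac1t\sum_{k=1}^tx^k$ satisfies $g(\bar x^t)+\|A\bar x^t-b\|^2=\mathcal O(1/t)$.*

*Proof* Use the KKT point of Definition 2.1, and put $\ell_k=\operatorname{dist}(h^k,T)^2$.

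If a quadratic form $\varphi$ is positive definite on a subspace $L$, then $\varphi(u)\ge\eta\|u\|^2-C\operatorname{dist}(u,L)^2$ for some $\eta,C>0$. This follows by splitting $u$ orthogonally and applying Young's inequality.

Regard $Q_k$ as a quadratic form in $(e^k,d^k,u^k)$, where $u^k=\Pi^\perp A_1h_1^{k+1}$. When $u^k=0$, it equals

$$(2-\gamma)\Bigl\|\rho^k+\frac{r-s}{2(2-\gamma)}\Pi A_2d^k\Bigr\|^2+\|d^k\|_D^2-\nu_0\|A_2d^k\|^2-\nu_1\|\Pi A_2d^k\|^2.$$

By (11), it is positive definite on the subspace $\{d^k\in T_2,\ u^k=0\}$. We also have

$$\operatorname{dist}(d^k,T_2)^2\le2(\ell_k+\ell_{k+1}),\qquad\|u^k\|^2\le\|A_1\|^2\ell_{k+1}.$$

Hence there are $\eta,C>0$, independent of $\beta$ and of the starting point, such that

$$Q_k\ge\eta(\|e^k\|^2+\|d^k\|^2)-C(\ell_k+\ell_{k+1}),\qquad\|h_2^k\|_R^2\ge-C\ell_k.$$

Thus $V_k=E_k+C\beta\ell_k$ is nonnegative, and Lemma 3.1 and (8) give

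$$V_k-V_{k+1}\ge2g(x^{k+1})+\beta\eta(\|e^k\|^2+\|d^k\|^2)-2C\beta\ell_{k+1}.$$

The first term on the right carries no factor $\beta$, whereas the negative term does. Apply (F1) to $x^{k+1}$ with $\varepsilon=\eta/(4C)$, and put $\beta_0=1/(2C\chi)$. For $\beta\le\beta_0$ we obtain

$$V_k-V_{k+1}\ge g(x^{k+1})+\frac{\beta\eta}2(\|e^k\|^2+\|d^k\|^2).\tag{13}$$

Summing (13) shows that Lemma 3.2 applies. By convexity, it also gives $g(\bar x^t)+\frac{\beta\eta}2\|A\bar x^t-b\|^2\le V_0/t$. □

The value of $\beta_0$ need not be known in advance.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, run Algorithm 3.1 from a fixed starting point with $\beta=1,\frac12,\frac14,\dots$ in turn. Abandon a run as soon as its accumulated sum $\sum_k(\|e^k\|^2+\|d^k\|^2)$ exceeds $\beta^{-3}$. Then some run is never abandoned, and it converges to a KKT point.*

*Proof* We have $V_0=\mathcal O(1/\beta)$ as $\beta\downarrow0$. For $\beta\le\beta_0$, (13) bounds the full sum by $\mathcal O(\beta^{-2})$. So only finitely many runs are abandoned, and Lemma 3.2 applies to the last run. □

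### 3.2 Case 2: below the threshold

We now take the first block to be

$$A_1=I,\qquad\theta_1(x_1)=\frac{\|x_1\|^2}{2\mu},\qquad\mu\ge0.\tag{14}$$

For $\mu>0$, problem (1) is $\min\,\theta_2(x_2)+\|A_2x_2-b\|^2/(2\mu)$. For $\mu=0$, we interpret $\theta_1$ as the indicator function of $\{0\}$, so that the first block is absent. In this case we impose the constraint qualification

$$\theta_2\text{ is polyhedral,}\quad\text{or}\quad b\in\operatorname{ri}(A_2\operatorname{dom}\theta_2).\tag{15}$$

A *two-cycle* is a sequence generated by Algorithm 3.1 with $(x_2^{k+2},\lambda^{k+2})=(x_2^k,\lambda^k)$ and $x_2^{k+1}\ne x_2^k$ for all $k$.

**Theorem 3.2** *Suppose that Assumption 2.1 and (14) hold, together with (15) if $\mu=0$.*

(i) *Suppose that (1) has a flat space and that $\|v\|_D^2<\nu_0\|A_2v\|^2$ for some $v\in T_2$. Then Algorithm 3.1 has a two-cycle for every sufficiently small $\beta$. If $\mu=0$, it has one for every $\beta>0$.*

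(ii) *Suppose that $\mu=0$, that some feasible point lies in $\operatorname{int}\operatorname{dom}\theta_2$, and that $\|v\|_D^2<\nu_0\|A_2v\|^2$ for some $v\in\mathcal R^{n_2}$. Then Algorithm 3.1 has a two-cycle for every sufficiently large $\beta$.*

*Proof* Define

$$\xi=\frac{2+s-r}{2+(2-\gamma)\beta\mu},\qquad\nu=\frac{r+(1-r\beta\mu)\xi}{2}.$$

Then $\nu=\nu_0$ if $\mu=0$, and in general $\nu\to\nu_0$ as $\beta\downarrow0$. For $y^+,y^-\in\mathcal R^{n_2}$, put $\bar y=(y^++y^-)/2$ and $u=(y^+-y^-)/2$. Consider

$$\Phi(y^+,y^-)=\theta_2(y^+)+\theta_2(y^-)+2\theta_1(b-A_2\bar y)+2\beta\bigl(\|u\|_D^2-\nu\|A_2u\|^2\bigr).$$

This function is proper and lower semicontinuous, and its domain is bounded. It therefore attains its minimum. When $u=0$, we have $\Phi\ge2\theta^*$.

We claim that $\min\Phi<2\theta^*$. In case (i), take $\beta$ such that $\|v\|_D^2<\nu\|A_2v\|^2$. Apply (F2) to $(0,v)$, and let $y^\pm$ be the second blocks of $x_t^\pm$. By convexity of $\theta_1$,

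$$\Phi(y^+,y^-)\le2\theta^*+2\beta t^2\bigl(\|v\|_D^2-\nu\|A_2v\|^2\bigr)+o(t^2),$$

which is less than $2\theta^*$ for small $t$. In case (ii), take $y^\pm=y^\circ\pm tv$, where $y^\circ$ is an interior feasible point and $t>0$ is small and fixed. Then $\Phi(y^+,y^-)\to-\infty$ as $\beta\to\infty$. The claim follows.

Let $(y^+,y^-)$ now be a minimizer of $\Phi$, so that $u\neq0$. It also minimizes the convex function obtained by linearizing the last term of $\Phi$ at this point. The optimality conditions of that convex problem hold by continuity of $\theta_1$ if $\mu>0$, and by (15) if $\mu=0$. They provide $\bar\lambda$ such that

$$\mu\bar\lambda+A_2\bar y=b,\qquad A_2^\top\bar\lambda\pm2\beta(\nu A_2^\top A_2-D)u\in\partial\theta_2(y^\pm).\tag{16}$$

Put $w=\beta\xi A_2u$ and $f=\mu w-A_2u$. The definitions of $\nu$ and $\xi$ give

$$w-r\beta f=2\beta\nu A_2u,\qquad2w+(2-\gamma)\beta f=2s\beta A_2u.\tag{17}$$

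Start the algorithm at $x_2^0=y^-$ and $\lambda^0=\bar\lambda+w+\beta f$. The point $x_1^1=\mu(\bar\lambda+w)$ satisfies

$$x_1^1+A_2x_2^0-b=f,\qquad x_1^1=\mu(\lambda^0-\beta f),$$

so it solves the first subproblem. By (16) and (17),

$$A_2^\top\bigl(\lambda^0-(1+r)\beta f\bigr)-2\beta Du\in\partial\theta_2(y^+).$$

Hence $x_2^1=y^+$. Finally, (17) gives

$$\lambda^1=\lambda^0-\gamma\beta f-2s\beta A_2u=\bar\lambda-w-\beta f.$$

The new state is the initial one with $u$ replaced by $-u$. The next iteration therefore returns to $(x_2^0,\lambda^0)$. □

### 3.3 The exact threshold

Under (14) we have $T_1=\{0\}$, and so $\Pi=0$. Theorems 3.1 and 3.2(i) combine to give the main result.

**Theorem 3.3** *Suppose that Assumption 2.1 and (14) hold, together with (15) if $\mu=0$, and that (1) has a flat space. Let $G=\tau I-\beta A_2^\top A_2$ with $\tau=\alpha\beta$ and $\alpha>0$ fixed, and let $\kappa$ be given by (4).*

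(i) *If $\alpha>\frac{2+r+s}{4}\kappa$, then for every sufficiently small $\beta$ the scheme (2) converges to a KKT point from every starting point.*

(ii) *If $\alpha<\frac{2+r+s}{4}\kappa$, then for every sufficiently small $\beta$ it has a two-cycle. If $\mu=0$, this holds for every $\beta>0$.*

**Remark 3.1** By Lemma 2.2, the theorem covers every feasible problem with $\mu=0$ and a polyhedral $\theta_2$ with bounded domain. By Lemma 2.3, it also covers $\theta_2-\langle q_2,\cdot\rangle$, for any closed proper convex $\theta_2$ with bounded domain and almost every $(q_2,b)$ with $b\in\operatorname{int}(A\operatorname{dom}\theta)$. Here we use Fubini's theorem and the fact that a linear term in $x_1$ only translates $b$.

**Remark 3.2** Let $\mu=0$, and suppose that there is an interior feasible point. By Theorem 3.2(ii), the bound $\nu_0\|A_2^\top A_2\|$ of [10] is the threshold of this same problem for large $\beta$. Thus the restriction to small $\beta$ cannot be removed when $\kappa<\|A_2^\top A_2\|$.

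We close this section with the multi-block case. Let the first block be absent, let $x_2=(y_1,\dots,y_N)$, and let $\theta_2$ be separable in the $y_i$. Suppose that $A_2=(B_1,\dots,B_N)$, where each $B_i$ has full column rank. With

$$D=\alpha\operatorname{diag}(B_1^\top B_1,\dots,B_N^\top B_N),$$

Algorithm 3.1 updates the $N$ blocks in parallel. The condition of [10] for this scheme is $\alpha>\nu_0N$.

**Corollary 3.2** *In this setting, suppose that there is a flat space with $T\cap\ker A=\{0\}$. This holds for linear programs with a unique solution, and for almost all data in the sense of Lemma 2.3. If $\alpha>\nu_0m$, then for all sufficiently small $\beta$ the parallel scheme converges from every starting point.*

*Proof* We have $\dim T\le m$. By Lemma 2.1, at most $m$ blocks of any $v\in T_2$ are nonzero. Hence $\|\sum_iB_iv_i\|^2\le m\sum_i\|B_iv_i\|^2$, and (11) holds. For a linear program, any $v\in T\cap\ker A$ gives solutions $x^*\pm tv$ for small $t$, which explains the role of uniqueness. □

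## 4 Application to linear programs with many variables

A small penalty shortens the dual steps, which might cancel the benefit of a small $\tau$. We show that this does not happen for a class of random linear programs

$$\min\{c^\top x\mid Ax=b,\ x\in[0,1]^n\}.\tag{18}$$

The first block is absent, and we drop the subscript 2. Let $A=(a_1,\dots,a_n)$ be any matrix satisfying

$$\|a_i\|\le1\quad(i=1,\dots,n),\qquad AA^\top\succeq\sigma^2nI_m.\tag{19}$$

Let $c_1,\dots,c_n$ be independent standard Gaussian variables. Let $b$ be independent of $c$ and uniformly distributed on the set $A[\frac14,\frac34]^n\subset\mathcal R^m$.

**Theorem 4.1** *Fix $m$, $\sigma\in(0,1]$, $\delta\in(0,1)$, and $r,s$ with $0<r+s<2$. There are $\bar\beta,C>0$ and $\vartheta\in(0,1)$, depending only on these quantities, with the following property. For every $n$ and every $A$ satisfying (19), with probability at least $1-\delta$, problem (18) has a unique solution $x^*$ and both statements below hold.*

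(i) *Take $\beta=\bar\beta/n$, $\tau=m\beta$, $\lambda^0=0$ and any $x^0\in[0,1]^n$. Then $\|x^k-x^*\|\le Cn\vartheta^k$ for all $k$.*

(ii) *Let $n\ge C$, $\beta>0$ and $\tau\ge\nu_0\beta\|A^\top A\|$. Every convergent sequence generated by (2) either reaches its limit in finitely many steps or satisfies*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\ge1-\frac{2m}{\sigma^2n}.$$

We first isolate the properties of the data that the proof uses. Let $B$ be an optimal basis, with KKT point $(x^*,\lambda^*)$ and reduced costs $\zeta=c-A^\top\lambda^*$. Thus $|B|=m$, $\zeta_B=0$ and $g(x)=\langle\zeta,x-x^*\rangle$ on the box. Define

$$\Psi(q)=\max_{x\in[0,1]^n}\langle q-\zeta,x-x^*\rangle.$$

This function is convex, vanishes at zero, and is 1-Lipschitz in the $\ell_1$-norm. It is a sum of nonnegative coordinate terms. When $\zeta_i\ne0$, the $i$th term is $(\operatorname{sign}(\zeta_i)q_i-|\zeta_i|)_+$.

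**Lemma 4.1** *There is $K=K(m,\sigma,\delta)\ge2$ such that, with probability at least $1-\delta$, an optimal basis satisfies:*

(a) *$\|\lambda^*\|\le K$, $\|A_B^{-1}\|\le K$, and $x_i^*\in[1/K,1-1/K]$ for $i\in B$;*

(b) *for each $j$, the $j$th smallest of the numbers $|\zeta_i|$, $i\notin B$, is at least $j/(Kn)$;*

(c) *$\Psi(A^\top y)\ge n\|y\|^2/K$ whenever $K/n\le\|y\|\le1$.*

*Proof* For $y\neq0$, (19) gives

$$\|A^\top y\|_1\ge\frac{\|A^\top y\|^2}{\|A^\top y\|_\infty}\ge\sigma^2n\|y\|.\tag{20}$$

Hence $A[\frac14,\frac34]^n$ contains a ball of radius $\sigma^2n/4$. The density of $b$ is therefore at most $C_1n^{-m}$, with $C_1=C_1(m,\sigma)$.

Write $b=Ax^\circ$ with $x^\circ\in[\frac14,\frac34]^n$. Then

$$\tfrac14\|\zeta\|_1\le\langle\zeta,x^\circ-x^*\rangle=\langle c,x^\circ-x^*\rangle\le\tfrac34\|c\|_1.$$

By (20), $\|\lambda^*\|\le4\|c\|_1/(\sigma^2n)$. Markov's inequality shows that $\|\lambda^*\|\le K_0:=8/(\sigma^2\delta)$ with probability at least $1-\delta/2$.

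Now fix any set $B$ with $A_B$ invertible, and put $\lambda_B=A_B^{-\top}c_B$ and $\zeta=c-A^\top\lambda_B$. Almost surely, $\zeta_i\ne0$ for all $i\notin B$. The basis $B$ is then optimal exactly when $b$ belongs to the cell

$$\sum_{i:\,\zeta_i<0}a_i+A_B[0,1]^m.$$

This cell does not depend on $b$, and its volume is $|\det A_B|\le1$. There are at most $n^m$ bases. In view of the density bound, it suffices to prove the following for each $B$: the expected volume of the part of its cell where $\|\lambda_B\|\le K_0$ but one of (a)–(c) fails tends to zero as $K\to\infty$, uniformly in $n$, $A$ and $B$.

For (a), take $K\ge K_0$. If $\|A_B^{-1}\|>K$, the whole cell has volume at most $m^{m/2}/K$. The part where a basic coordinate lies outside $[1/K,1-1/K]$ has volume at most $2m/K$.

For (b), condition on $c_B$. The $\zeta_i$, $i\notin B$, are then independent, and $\mathbb P(|\zeta_i|<t)\le t$. So (b) fails with probability at most

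$$\sum_{j\ge1}\binom nj\Bigl(\frac j{Kn}\Bigr)^j\le\sum_{j\ge1}\Bigl(\frac{\mathrm e}K\Bigr)^j.$$

For (c), we may assume that $n\ge K\ge4m/\sigma^2$, since the condition is empty when $n<K$. Condition again on $c_B$, with $\|\lambda_B\|\le K_0$. Each nonbasic $\zeta_i$ has density at least $f_0=f_0(K_0)>0$ on $[-1,1]$. For a unit vector $u$, (19) implies that $|a_i^\top u|\ge\sigma/2$ for at least $3\sigma^2n/4$ indices, and hence for at least $\sigma^2n/2$ nonbasic indices. Given $t\in(0,1]$, call such a nonbasic index good if $\zeta_i$ has the sign of $a_i^\top u$ and $|\zeta_i|\le\sigma t/8$. By Chernoff's inequality, there are at least $f_0\sigma^3nt/32$ good indices, except with probability $\exp(-f_0\sigma^3nt/128)$.

Take a union bound over a fixed $\sigma/4$-net of the unit sphere and over $t=2^jK/n\le1$, $j\ge0$. The total failure probability tends to zero as $K\to\infty$. If $t\le\|y\|<2t$ and $y/\|y\|$ is within $\sigma/4$ of $u$, each good index contributes at least $\sigma t/8$ to $\Psi(A^\top y)$. Thus

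$$\Psi(A^\top y)\ge\frac{f_0\sigma^4}{1024}\,n\|y\|^2,$$

which gives (c) for large $K$. □

*Proof of Theorem 4.1* Assume (a)–(c). By (a) and (b), the KKT point is unique. Below, $\lesssim$ hides constants that depend only on $m,K,r,s$.

(i) Put $M_k=\sum_{i\notin B}|h_i^k|$. Since $|h_i^k|\le1$, property (b) gives

$$g(x^k)=\sum_{i\notin B}|\zeta_i||h_i^k|\ge\frac{M_k^2}{2Kn}.\tag{21}$$

We also have

$$\|Ad^k\|\le\|d^k\|_1\le\sqrt m\|d^k\|+M_k+M_{k+1},\qquad\|Ah^k\|\le\sqrt m\|h^k\|+M_k.\tag{22}$$

As $\gamma/2<\nu_0<1$, there are $\eta_0,C_0>0$, depending only on $m$ and $\gamma$, such that

$$\begin{aligned}
m\|d^k\|^2-\nu_0\|Ad^k\|^2&\ge\eta_0\|d^k\|^2-C_0(M_k^2+M_{k+1}^2),\\
m\|h^k\|^2-\tfrac\gamma2\|Ah^k\|^2&\ge\eta_0\|h^k\|^2-C_0M_k^2.
\end{aligned}$$

Use Lemma 3.1 with $D=mI$ and $\Pi=0$, and define $V_k=E_k+2C_0\beta M_k^2$. Then

$$V_k\ge\frac{\|z^k\|^2}{\gamma\beta}+\beta\eta_0\|h^k\|^2.\tag{23}$$

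Choose $\bar\beta=1/(8C_0K)$. By (8) and (21), $4C_0\beta M_{k+1}^2\le\Delta_k$. Therefore

$$V_k-V_{k+1}\ge W_k:=\Delta_k+\beta\bigl[(2-\gamma)\|\rho^k\|^2+\eta_0\|d^k\|^2+C_0M_k^2+C_0M_{k+1}^2\bigr].\tag{24}$$

We shall prove that $V_k\lesssim W_k$.

We have $Ah^k=\rho^k-\frac12Ad^k$, and (a) gives $\|h^k\|\le K(\|Ah^k\|+M_k)+M_k$. Together with (22), these relations yield

$$\beta\bigl(\|d^k\|_1^2+\|Ah^k\|^2+\|h^k\|^2+M_k^2\bigr)\lesssim W_k.\tag{25}$$

It remains to control the multiplier. Put $y^k=z^k-\beta Ah^k$. Since $\|h^k\|_1\le n$ and $\|\lambda^*\|\le K$, we have $V_0\lesssim n$. By (23) and (24), $\|y^k\|\le L$ for a constant $L\ge1$ independent of $n$ and $k$.

By (a), the basic coordinates alone give

$$\Psi(A^\top y)\ge\|y\|/K^2,\qquad\forall y\in\mathcal R^m.\tag{26}$$

Together with (c), this implies $\Psi(A^\top y)\ge n\|y\|^2/K^3$ for $\|y\|\le1$. By convexity,

$$\Psi(A^\top y^k)\ge L\,\Psi(A^\top y^k/L)\ge\frac{n\|y^k\|^2}{K^3L}.\tag{27}$$

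By (7), $p^{k+1}-A^\top\lambda^*=A^\top y^k-m\beta d^k$. The point $x^{k+1}$ maximizes $\langle p^{k+1}-c,\cdot\rangle$ over the box, so

$$\Delta_k=g(x^{k+1})+\Psi(A^\top y^k-m\beta d^k)\ge\Psi(A^\top y^k)-m\beta\|d^k\|_1.$$

If $\|y^k\|\le2mK^2\beta\|d^k\|_1$, then (25) gives $\|y^k\|^2/\beta\lesssim W_k$. Otherwise (26) gives $\Delta_k\ge\frac12\Psi(A^\top y^k)$, and the same conclusion follows from (27) and $\beta=\bar\beta/n$. With (25), we get $\|z^k\|^2/\beta\lesssim W_k$, and hence $V_k\lesssim W_k$.

Now (24) yields $V_{k+1}\le\vartheta^2V_k$ for some $\vartheta<1$ independent of $n$. By (23), $\|h^k\|^2\lesssim n^2\vartheta^{2k}$.

(ii) Put $\alpha=\tau/\beta$. By (19), $\alpha\ge\sigma^2n/2$. A convergent sequence tends to the unique KKT point. For large $k$, its nonbasic coordinates equal those of $x^*$, because $c-p^k\to\zeta$, and its basic coordinates are interior. From then on,

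$$h_B^{k+1}=h_B^k+\frac1{\alpha\beta}A_B^\top(z^k-\beta A_Bh_B^k),\qquad z^{k+1}=z^k-\gamma\beta A_Bh_B^{k+1}.$$

The singular value decomposition of $A_B$ splits this recursion into $2\times2$ systems. For a singular value $\omega$, put $t=\omega^2/\alpha\le2m/(\sigma^2n)$. The corresponding matrix has determinant $1-t$ and trace $2-(1+\gamma)t$. For large $n$ we have $t<4\gamma/(1+\gamma)^2$. Its eigenvalues are then complex conjugate, with modulus $\sqrt{1-t}\ge1-2m/(\sigma^2n)$. Every nonzero solution of the recursion therefore decays no faster than at this rate. Since $z^k$ is a fixed linear function of $h_B^k$ and $h_B^{k+1}$, the assertion about $x^k$ follows. □

## 5 Conclusions

For problems that satisfy Assumption 2.1 and have a flat space, the symmetric ADMM with a small penalty converges globally once its proximal parameter is large enough on that space alone. When the first block is a least-squares term, or is absent and (15) holds, the threshold for $\tau/\beta$ is exactly $(2+r+s)\kappa/4$, and a two-cycle exists below it. On the random linear programs of Section 4, the enlarged range gives a total of $\mathcal O(\log(n/\varepsilon))$ iterations. In the previously known range, each further digit asymptotically costs at least order $n$ iterations, barring finite termination.

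Three questions remain open here. We have not treated equality in the threshold. For a general first block, we have proved only that (11) is sufficient. Finally, we have not estimated how the constants in Theorem 4.1 grow with $m$.

## References

1. Boyd, S, Parikh, N, Chu, E, Peleato, B, Eckstein, J: Distributed optimization and statistical learning via the alternating direction method of multipliers. Found. Trends Mach. Learn. **3**, 1-122 (2011)
2. Glowinski, R, Marrocco, A: Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. Rev. Fr. Autom. Inform. Rech. Opér. **9**, 41-76 (1975)
3. Gabay, D, Mercier, B: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. **2**, 17-40 (1976)
4. He, BS, Liu, H, Wang, ZR, Yuan, XM: A strictly contractive Peaceman-Rachford splitting method for convex programming. SIAM J. Optim. **24**, 1011-1040 (2014)
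5. He, BS, Ma, F, Yuan, XM: Convergence study on the symmetric version of ADMM with larger step sizes. SIAM J. Imaging Sci. **9**, 1467-1501 (2016)
6. Gao, B, Ma, F: Symmetric alternating direction method with indefinite proximal regularization for linearly constrained convex optimization. J. Optim. Theory Appl. **176**, 178-204 (2018)
7. Sun, HC, Tian, MY, Sun, M: The symmetric ADMM with indefinite proximal regularization and its application. J. Inequal. Appl. **2017**, 172 (2017)
8. He, BS, Ma, F, Yuan, XM: Optimally linearizing the alternating direction method of multipliers for convex programming. Comput. Optim. Appl. **75**, 361-388 (2020)
9. Jiang, F, Wu, ZM, Cai, XJ: Generalized ADMM with optimal indefinite proximal term for linearly constrained convex optimization. J. Ind. Manag. Optim. **16**, 835-856 (2020)
10. He, BS, Ma, F, Yuan, XM: Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems. IMA J. Numer. Anal. **40**, 1188-1216 (2020)
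11. Li, M, Sun, DF, Toh, KC: A majorized ADMM with indefinite proximal terms for linearly constrained convex composite optimization. SIAM J. Optim. **26**, 922-950 (2016)
12. Liang, J, Fadili, J, Peyré, G: Local linear convergence analysis of primal-dual splitting methods. Optimization **67**, 821-853 (2018)
13. Ding, L, Lu, H, Yang, J: On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054 (2026)
14. Jiang, X: Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035 (2026)
15. Malitsky, Y, Pock, T: A first-order primal-dual algorithm with linesearch. SIAM J. Optim. **28**, 411-432 (2018)
16. Jang, U, Sun, K, Yin, W, Ryu, EK: ALiA: adaptive linearized ADMM. arXiv:2602.15000 (2026)
17. Agarwal, A, Negahban, S, Wainwright, MJ: Fast global convergence of gradient methods for high-dimensional statistical recovery. Ann. Stat. **40**, 2452-2482 (2012)
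18. Ablin, P, Moreau, T, Massias, M, Gramfort, A: Learning step sizes for unfolded sparse coding. In: Advances in Neural Information Processing Systems 32 (2019)
19. Goles, E, Olivos, J: Periodic behaviour of generalized threshold functions. Discrete Math. **30**, 187-189 (1980)
20. Drusvyatskiy, D, Ioffe, AD, Lewis, AS: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513-534 (2016)
21. Mignot, F: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130-185 (1976)
22. Lin, ZC, Liu, RS, Li, H: Linearized alternating direction method with parallel splitting and adaptive penalty for separable convex programs in machine learning. Mach. Learn. **99**, 287-325 (2015)
23. Goldman, AJ, Tucker, AW: Theory of linear programming. In: Linear Inequalities and Related Systems, pp. 53-97. Princeton University Press, Princeton (1956)
24. Hoffman, AJ: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263-265 (1952)
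25. Rockafellar, RT, Wets, RJ-B: Variational Analysis. Springer, Berlin (1998)
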